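# The Price of Agreement in Replicable Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicable clustering algorithm, in the sense of Esfandiari, Karbasi, Mirrokni, Velegkas and Zhou, returns exactly the same partition on two independent samples when the executions share a random seed. We ask how many samples are saved if the two partitions need only agree on a $1-\gamma$ fraction of the population. For Euclidean $k$-medians and $k$-means, the answer depends on the approximation ratio. At a large constant ratio, the sample complexity of partial agreement is $\tilde\Theta(k/\gamma^2)$, whereas exact agreement with probability $1-\rho$ takes $\tilde\Theta(k^2/\rho^2)$ samples. At a constant ratio close to $1$, nothing is saved. For infinitely many $k$, partial agreement then takes $\tilde\Theta(k^2/\gamma^2)$ samples, and even agreeing on 5% of the population requires $\Omega(k^2)$. The lower bound is information-theoretic and uses locally testable codes. The upper bounds do not depend on the dimension.

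## 1 Introduction

Clustering is often used to propose a classification of a population from a sample. A common check on such a proposal is to cluster a second sample and count the individuals whose group has changed. Ben-David et al. (2006) showed that cost minimization can fail this check at every sample size, because a population may have several optimal clusterings.

Esfandiari et al. (2023) removed this obstacle using the framework of Impagliazzo et al. (2022). With a shared seed, their algorithms return a low-cost partition that is identical across two executions with high probability. This is much more than the original check asks for, since a few reassigned individuals would not normally count as a failed replication. In this work, we ask whether partial agreement is any cheaper.

We find that it is quadratically cheaper if we accept a constant-factor loss in cost, and no cheaper if we want a near-optimal clustering. Thus there are two regimes of approximation, even for algorithms with unlimited running time.

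### 1.1 Related Works

**Replicable Clustering.** For Euclidean $k$-medians and $k$-means, Esfandiari et al. (2023) replicably compute a constant-factor partition from $\mathrm{poly}(d/\mathrm{OPT})\,(k/\rho)^{O(\log\log(k/\rho))}$ samples. We use their partition cost and their weighted form of the dimensionality reduction of Makarychev et al. (2019).

**Clustering Stability.** Our measure of disagreement is the minimal matching distance of the stability literature (Lange et al., 2004; von Luxburg, 2010). Consistent clustering (Lattanzi and Vassilvitskii, 2017) and average sensitivity (Yoshida and Ito, 2022) concern inputs that differ in few points. Two independent samples may have no point in common.

**Replicability in ML.** Quadratic overheads for exact replicability were proved by Bun et al. (2023) and Hopkins et al. (2024). Our Lemma B.2 is a variant of their bounds for many coins. Hopkins et al. (2025) show that *approximately* replicable PAC learning needs only linearly many samples in the VC dimension, at every accuracy. Our main lower bound shows that the analogous statement fails for clustering.

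**Codes and Sensitivity.** Fleming and Yoshida (2024) used PCPs, and Yoshida and Zhang (2026) used locally testable codes, to prove sensitivity lower bounds for approximation algorithms. The idea of forcing good solutions apart with such codes is due to the latter work. We use it to convert partial agreement under resampling into exact agreement.

## 2 Setting & Notation

Let $P$ be a distribution on $\mathcal B_d$, the Euclidean ball of diameter $1$ about the origin. We fix $p\ge1$, and all constants may depend on $p$. The cases $p=1,2$ are $k$-medians and $k$-means.

### 2.1 Clustering Objectives

A *clustering* is a function $f:\mathcal B_d\to[k]$. Its cost is
$$\mathrm{cost}(f):=\min_{u_1,\dots,u_k}\ \mathbb E_{x\sim P}\|x-u_{f(x)}\|^p,$$
and $\mathrm{OPT}$ is the least possible cost. We use the same definitions in a finite metric space $(V,\kappa)$, with centers in $V$.

An algorithm is *$(\alpha,\varepsilon)$-accurate* if, for every $P$, its output has cost at most $\alpha\,\mathrm{OPT}+\varepsilon$ with probability at least $0.99$. The guarantee is multiplicative whenever $\varepsilon\le\mathrm{OPT}$.

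### 2.2 Replicability and Stability

The *disagreement* of two clusterings is the pseudometric
$$\mathrm{dis}_P(f,f'):=\min_{\pi\in S_k}P\{x: f(x)\ne\pi(f'(x))\}.$$

**Definition 2.1.** Let $f,f'$ be the outputs of an algorithm on two independent samples from $P^n$, with the same random seed. The algorithm is

- *$\rho$-replicable* if, for every $P$, they induce the same partition with probability at least $1-\rho$;
- *$\gamma$-stable* if, for every $P$, we have $\mathbb E\,\mathrm{dis}_P(f,f')\le\gamma$.

Every $\rho$-replicable algorithm is $\rho$-stable.

## 3 Main Results

Our first result says that, near the optimum, partial agreement is as expensive as exact agreement.

**Theorem 3.1 (Informal).** *For a small constant $\varepsilon>0$ and any $\gamma\le0.95$, a $\gamma$-stable $(1+\varepsilon)$-approximation requires $\Omega(k^2/\gamma^2)$ samples.*

The quadratic dependence disappears at a larger ratio, with no extra clusters.

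**Theorem 3.2 (Informal).** *There is a constant $C$ such that, for every $\varepsilon>0$, some $\gamma$-stable, $(C,\varepsilon)$-accurate algorithm uses $\tilde O(k/\gamma^2)\cdot\mathrm{poly}(1/\varepsilon)$ samples.*

This bound is nearly optimal, and exact replicability admits no such saving.

**Theorem 3.3 (Informal).** *At every constant ratio, stability requires $\Omega(k/\gamma^2)$ samples and replicability requires $\Omega(k^2/\rho^2)$ samples.*

Known tools give a matching replicable upper bound (Proposition D.2). For a small constant $\varepsilon$, the sample complexity up to logarithmic factors is therefore as follows.

| Requirement | $(1+\varepsilon,\varepsilon)$-accurate | $(C,\varepsilon)$-accurate |
|---|---|---|
| $\gamma$-stable | $k^2/\gamma^2$ | $k/\gamma^2$ |
| $\rho$-replicable | $k^2/\rho^2$ | $k^2/\rho^2$ |

With no agreement requirement, $\tilde O(k)$ samples suffice in both columns.

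## 4 Overview of the Lower Bounds

### 4.1 From Partial to Exact Agreement

Suppose each sample flips one of $m$ biased coins, and we must output a sign vector correlated with the biases. Reproducing that vector exactly takes $\Omega(m^2)$ samples. Reproducing most of its entries is much easier, since the coins can be treated separately.

We construct a population in which they cannot be treated separately:

1. Near-optimal clusterings correspond to words that pass most tests of a locally testable code. Hence each one determines a codeword.
2. A small part of the population holds $m=\Theta(k)$ coins, which the message bits must mostly follow.
3. Almost all of the population displays the codeword, so that distinct codewords give almost entirely different partitions.

Two good clusterings that agree on a small fraction of the population must then encode exactly the same message.

### 4.2 Putting it Together

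The proofs are in Appendix B.

**Theorem 4.1 (Theorem 3.1; Formal).** *There are $\varepsilon,c>0$ such that the following holds for infinitely many $k$, in dimension $d=O(\log k)$. For all $\gamma\in(0,0.95]$, every $\gamma$-stable, $(1+\varepsilon,\varepsilon)$-accurate algorithm uses at least $ck^2/\gamma^2$ samples.*

**Theorem 4.2 (Theorem 3.3; Formal).** *For every $\alpha\ge1$ there are $\varepsilon,c>0$ such that the following holds for all large $k$, in dimension $d=O(\log k)$. Suppose an $(\alpha,\varepsilon)$-accurate algorithm uses $n$ samples.*

*(a) If it is $\rho$-replicable with $\rho\le0.95$, then $n\ge ck^2/\rho^2$.*

*(b) If it is $\gamma$-stable with $\gamma\le c$, then $n\ge ck/\gamma^2$.*

The order of the dimension is optimal. When $d=o(\log k)$, a fixed partition of $\mathcal B_d$ into $k$ cells has cost $o(1)$.

## 5 Overview of the Stable Algorithm

After dimensionality reduction, we work in a metric space $(V,\kappa)$ with $N\ge3$ points and diameter at most $1$. We write $B(c,s)$ for a closed ball. We describe the algorithm on an arbitrary distribution $Q$, and run it on the empirical one.

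Let $\varepsilon\le1/4$ and $\eta\le10^{-3}$. Let $\mathcal S$ be the set of powers of two in $(\varepsilon/2,1]$, with $J:=|\mathcal S|$ and $s_0:=\min\mathcal S$. Set
$$\mu:=\frac{\varepsilon}{8k},\qquad A:=\frac{\ln(1000NJ)}{\mu},\qquad b:=\lfloor\varepsilon k\rfloor,\qquad h:=\begin{cases}b/(8J)&\text{if } b\ge\log_2(1/\eta),\\0&\text{otherwise.}\end{cases}$$

### 5.1 Stable Candidates

Sample points are poor candidates for centers, because the other execution may never see them. For each $s\in\mathcal S$, we instead draw candidates from the probability vector
$$w_s:=\arg\max_w\ \Big\{\mathbb E_{x\sim Q}\ln\big(\mu+w(B(x,s))\big)+\frac{H(w)}{\ln N}\Big\},\tag{1}$$
where $H$ is the Shannon entropy. This vector puts mass near every ball of large $Q$-mass, and it can be learned in $\ell_1$ from $\tilde O(k)$ samples.

A *rate-$A$ sample* of $w$ is obtained from a unit-intensity Poisson process on $V\times[0,1]\times[0,A]$, which is part of the seed. We say $c$ *arrives* at time $t$ if the process has a point $(c,y,t)$ with $y\le w(c)$.

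### 5.2 Choosing and Assigning Centers

We rate balls by their value, following Mettu and Plaxton (2003), and combine solutions of two sizes, following Jain and Vazirani (2001). A *ball* is a pair $(c,s)$ with $c\in V$ and $s$ a power of two in $[s_0,8]$.

- Its *value* is $s^pQ(B(c,s))$. It is *$\lambda$-heavy* if its value is at least $\lambda$.
- Balls $(c,s)$ and $(c',s')$ are *$a$-close* if $\kappa(c,c')\le a\max(s,s')$.
- Given $Z\subseteq V$, a $\lambda$-heavy ball $(z,s)$ with $z\in Z$ is *$\lambda$-active* if no $\lambda$-heavy ball $(c,s')$ has $s'\le s/8$ and $\kappa(c,z)\le256s$.

**Algorithm 1 (Stable Clustering).** All random choices are independent and come from the seed.

1. Let $Z$ be the union over $s\in\mathcal S$ of rate-$A$ samples of $w_s$.
2. Draw $U$ uniformly from $[1,2]$. The *levels* are the numbers $\lambda=U2^{-j}$ with $j\ge0$ and $2^{-j}>\varepsilon/(2k)$. Draw a uniformly random order of all balls. For each level, scan the $\lambda$-active balls in this order, keeping each one that is not $256$-close to a ball already kept. Call the result $M_\lambda$.
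3. Draw $k'$ uniformly from $\{k-2b,\dots,k-b\}$.
   - If $|M_\lambda|\le k'$ at every level, let $\lambda$ be the lowest level and put $\mathcal F:=M_\lambda$.
   - Otherwise, let $\lambda/2$ be the highest level with $|M_{\lambda/2}|>k'$. Call a ball of $M_{\lambda/2}$ *eligible* if it is not $16$-close to any ball of $M_\lambda$. Let $\mathcal F$ consist of $M_\lambda$ and the first $k'-|M_\lambda|$ eligible balls in a fixed order.

   Let $F$ be the set of centers of $\mathcal F$.
4. For each $s\in\mathcal S$, let $G_s$ be a rate-$h$ sample of $w_s$. If these have more than $b$ arrivals in total, output a constant clustering.
5. To assign a point $x$, scan $s\in\mathcal S$ upward until $B(x,s)$ meets $G_s\cup F$. If it meets $G_s$, assign $x$ to the earliest arrival of $G_s$ in it. Otherwise, assign $x$ to its first point of $F$ in a fixed order.

Unassigned points, which exist only if $F=\varnothing$, form one more cluster. There are at most $k'+b\le k$ clusters.

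Steps 1–3 make the two executions share most of $F$. This alone is not enough, since a single unshared center might serve half of the population. The sets $G_s$ prevent this by taking over the dense regions.

### 5.3 Putting it Together

**Theorem 5.1 (Theorem 3.2; Formal).** *There is a constant $C$, depending only on $p$, such that for all $k,d$ and $\varepsilon,\gamma\in(0,1)$ there is a $\gamma$-stable, $(C,\varepsilon)$-accurate algorithm on $\mathcal B_d$ with sample complexity*
$$\frac{k}{\gamma^2}\cdot\mathrm{poly}\Big(\frac1\varepsilon,\ \log\frac{2k}{\gamma}\Big).$$
*For fixed $\varepsilon$, its expected running time is polynomial in $k$, $d$ and $1/\gamma$.*

The proof is in Appendices C and D.

## 6 Conclusion & Future Work

Partial agreement saves a factor of about $k$ over exact agreement at a large constant ratio, and saves nothing near ratio $1$. Our two constants are far apart, and we have not optimized the dependence on $\varepsilon$. It would be interesting to find the smallest ratio at which nearly linear sample complexity is possible, and to compare it with the threshold for polynomial-time approximation.

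## A Useful Facts

**Fact A.1 (Dinur et al., 2022, Theorem 1.1 and its construction).** *There are constants $\delta_0,c_0,q_0>0$ and, for infinitely many $\ell$, a binary linear code $\mathcal C$ of length $\ell$, dimension at least $\ell/2$ and distance at least $\delta_0\ell$, with the following property. There is a family of $q_0$-element sets $T\subseteq[\ell]$, called tests, with each coordinate in exactly four of them. A word $y$ at distance $\delta\ell$ from $\mathcal C$ has $y|_T\notin\mathcal C|_T$ for at least a $c_0\delta$ fraction of the tests.*

The coordinates are the squares of a complex and the tests are its vertices, which explains the number four.

**Fact A.2 (Expander neighborhoods; cf. Alon et al., 1992).** *For $\delta_0,\tau>0$ there is $D$ such that, for all large $\ell$, there are nonempty sets $T_1,\dots,T_\ell\subseteq[\ell]$ of size at most $D$ with the following properties. Each coordinate lies in at most $D$ of them, and each set of at least $\delta_0\ell$ coordinates meets all but at most $\tau\ell$ of them.*

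**Fact A.3 (Censor-Hillel et al., 2016, Theorem 1).** *Under a common uniformly random order, the greedy maximal independent sets of two graphs that differ by one vertex have expected symmetric difference at most $1$.*

**Fact A.4 (Makarychev et al., 2019; weighted form in Esfandiari et al., 2023).** *Let $\zeta\in(0,1/4)$, and let $\Pi$ be an $m\times d$ matrix of independent $N(0,1/m)$ entries, where $m$ is a large constant times $\zeta^{-2}\log(k/\zeta)$. For any finitely supported distribution, with probability at least $0.999$, $\Pi$ preserves the costs of all $k$-partitions within a factor $1+\zeta$.*

**Fact A.5 (Correlated sampling; Holenstein, 2007).** *One seed can generate a draw from every distribution on a finite set, so that the draws from any $\nu,\nu'$ differ with probability at most $2d_{\mathrm{TV}}(\nu,\nu')$.*

## B Lower Bounds

### B.1 Coins

Let $\sigma(y):=1/(1+e^{-y})$. A *coin family of slope $a$* is a family $(P_g)_{g\in\mathbb R^m}$ of distributions on a finite set, generated as follows. With some fixed probability, we choose $i\in[m]$ uniformly and flip a coin that shows $+1$ with probability $\sigma(ag_i)$. Otherwise, no coin is flipped. Given this outcome, the law of the sample does not depend on $g$.

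We draw $g\sim N(0,I_m)$. We call $g$ *typical* if
$$\|g\|_2^2\le2m,\quad\|g\|_1\ge0.7m,\quad\sum_i\sigma(-a|g_i|)\le\frac ma,\quad\Big|\#\{i:g_i>0\}-\frac m2\Big|\le\frac ma.$$
We have $\mathbb E|g_i|=\sqrt{2/\pi}$ and $\mathbb E\,\sigma(-a|g_i|)\le\sqrt{2/\pi}/a$. So for fixed $a$ and large $m$, $g$ is typical with probability at least $0.995$. By Cauchy–Schwarz, for typical $g$ and $w\in\{\pm1\}^m$,
$$\#\{i:w_i\ne\mathrm{sign}(g_i)\}\le m/200\quad\Longrightarrow\quad\langle w,g\rangle\ge m/2.\tag{2}$$

Let $\psi(q):=3q^2-2q^3$. On $[0,1]$ we have $q^2\le\psi(q)\le3q^2$ and $|\psi(q)-q|\le q(1-q)$.

**Lemma B.1.** *If $q(g)$ is the probability of an event $E$ under $P_g^n$, then*
$$\|\nabla_g\psi(q)\|\le2a\sqrt{n/m}\;q(1-q).$$

*Proof.* Let $Y$ be the gradient in $g$ of the log-likelihood of the $n$ coin outcomes. It has mean zero and covariance at most $\frac{a^2n}{4m}I$. Since $\nabla q=\mathbb E[(\mathbf 1_E-\frac12)Y]$, Cauchy–Schwarz in each direction gives $\|\nabla q\|\le\frac a4\sqrt{n/m}$. Finally, $\psi'(q)=6q(1-q)$. ∎

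**Lemma B.2.** *Let $m\ge4$. Run an algorithm with outputs in $\{\pm1\}^m\cup\{\bot\}$ on two samples from $P_g^n$, with a shared seed. Let $\rho$ be the probability that the outputs differ. Let $\xi$ be the probability that both equal a vector $w$ with $\langle w,g\rangle\ge m/2$. Both probabilities include the choice of $g$. Then*
$$\xi\sqrt m/2\le3+2a\rho\sqrt{n/m}.$$

*Proof.* By averaging, we may fix the seed. Let $q_w(g)$ be the probability of output $w$. Put $y_w:=\langle w,g\rangle/\sqrt m$ and $\chi(y):=\min(1,\max(0,y))$. Gaussian integration by parts in the direction $w/\sqrt m$ gives
$$\mathbb E\big[y_w\chi(y_w)\psi(q_w)\big]\le\mathbb E\,\psi(q_w)+\mathbb E\|\nabla\psi(q_w)\|.$$
The left side is at least $\frac{\sqrt m}2\,\mathbb E\big[q_w^2\,\mathbf 1\{\langle w,g\rangle\ge m/2\}\big]$. Now sum over $w$ and apply Lemma B.1, using $\sum_w\psi(q_w)\le3$ and $\mathbb E\sum_wq_w(1-q_w)\le\rho$. ∎

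### B.2 Warm-Up: Arbitrary Ratios

*Proof of Theorem 4.2.* Let $\varphi>0$ be small in terms of $\alpha$. Set
$$a:=1/\varphi,\qquad s:=\varphi/40,\qquad\varepsilon:=\varphi s^p,\qquad m:=\lfloor k/(3/2+\varphi)\rfloor.$$
By a volume argument, for some $d=O(\log m)$ the ball $\mathcal B_d$ contains $m$ pairs $\{u_i,v_i\}$ with $\|u_i-v_i\|=s$, such that distinct pairs are at distance at least $1/4$.

To sample from $P_g$, choose $i$ uniformly. Output $v_i$ with probability $\varphi$ and $u_i$ with probability $\frac12-\varphi$. Otherwise flip coin $i$, and output $v_i$ on $+1$ and $u_i$ on $-1$.

Let $g$ be typical. Placing centers at every $u_i$, and at each $v_i$ with $g_i>0$, shows that $\mathrm{OPT}\le2\varphi s^p$. So an accurate output $f$ costs $O(\alpha\varphi s^p)$. Put $w_i:=+1$ if $f$ splits pair $i$, and $w_i:=-1$ otherwise.

Call a point *stray* if it is at distance at least $1/8$ from the center of its cluster. A stray point contributes at least $\varphi8^{-p}/m\ge s^p/m$ to the cost. An unsplit pair with $g_i>0$ contributes at least $(s/2)^p/(4m)$. Hence there are $O(\alpha\varphi m)$ of each.

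Non-stray points of different pairs cannot share a cluster. Therefore $k\ge m+\#\text{split}-2\,\#\text{stray}$, and at most $m/2+O(\alpha\varphi m)$ pairs are split. By typicality, $w$ differs from $\mathrm{sign}(g)$ in $O(\alpha\varphi m)$ places. For small $\varphi$, (2) gives $\langle w,g\rangle\ge m/2$. This event has probability at least $0.985$.

(a) Apply Lemma B.2 with $\xi\ge0.985-0.95$.

(b) Let $q_i$ be the probability that $w_i=+1$, given $g$ and the seed. If only one of two clusterings splits pair $i$, then under every relabeling they disagree on $u_i$ or $v_i$. Both points have mass at least $\varphi/m$, so
$$\textstyle\sum_i\mathbb E\,q_i(1-q_i)\le\gamma m/(2\varphi).$$
By Cauchy–Schwarz on the failure event,
$$\textstyle\sum_i\mathbb E\,g_iq_i=\frac12\mathbb E\langle w,g\rangle\ge\frac12\big(0.985/2-\sqrt{0.015}\big)m\ge0.18m.$$
Replacing $q_i$ by $\psi(q_i)$ changes this sum by at most $m\sqrt{\gamma/(8\varphi)}$, which is at most $0.05m$ when $\gamma\le\varphi/50$. Integration by parts and Lemma B.1 now give
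$$\frac m{10}\le\sum_i\mathbb E\,g_i\psi(q_i)=\sum_i\mathbb E\,\partial_i\psi(q_i)\le a\sqrt{\frac nm}\cdot\frac{\gamma m}\varphi.$$
Hence $n=\Omega(m/\gamma^2)$. ∎

### B.3 The Coded Population

We encode constraints as sets and sets as indicator vectors, in the manner of the vertex cover reduction of Awasthi et al. (2015).

Fix $\tau:=10^{-3}$. Take $\mathcal C$ from Fact A.1, written over $\{\pm1\}$. By linearity, there is a set $I$ of $m\ge\ell/2$ coordinates such that $c\mapsto c|_I$ is a bijection from $\mathcal C$ to $\{\pm1\}^I$. A *block* is either a test or one of the sets of Fact A.2. We call the latter *display blocks*.

The *variables* are the coordinates and the blocks, and there are $K=\Theta(\ell)$ of them. Coordinate $i$ has the *labels* $(i,\pm1)$. Block $T$ has the labels $(T,v)$ for $v\in\mathcal C|_T$. We define three kinds of *clauses*, each a set of labels:

- a *variable clause* for each variable, consisting of all its labels;
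- a *consistency clause* $\{(i,-e)\}\cup\{(T,v):v_i=e\}$ for each block $T$, each $i\in T$ and each $e=\pm1$;
- a *coin clause* $\{(i,e)\}$ for each $i\in I$ and each $e=\pm1$.

Let $R$ be a constant larger than every clause size. We pad each clause to size $R$ with *dummy* labels of its own.

The variable clauses of display blocks share mass $1-\tau$ equally. The coin clause of $(i,e)$ has mass $\frac{\tau}{2m}\sigma(teg_i)$, where $t$ is a large integer to be fixed later. The remaining clauses share mass $\tau/2$ equally.

Each label has $t$ copies, called *vertices*, and we set $k:=tK$. To sample from $P_g$, choose a clause, choose an independent uniform copy of each of its labels, and output the indicator vector of these $R$ vertices. This is a coin family of slope $t$. Points from the variable clauses of display blocks are *display points*.

In Sections B.3 and B.4, implied constants are independent of $t$ and $\ell$. We write $o(1)$ for a quantity that tends to $0$ as $t\to\infty$, uniformly in everything else, and $o(\ell)$ for $o(1)\cdot\ell$.

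Every clause has mass $O(1/\ell)$, every non-coin clause has mass $\Omega(1/\ell)$, and every label lies in $O(1)$ clauses. Thus, for distinct vertices $u,u'$,
$$P_g\{x\ni u\}=O(1/k),\qquad P_g\{x\ni u,u'\}=O\big(1/(kt)\big).\tag{3}$$

Call $f$ *near-optimal* if $\mathrm{cost}(f)\le\mathrm{OPT}+t^{-1/2}$.

**Lemma B.3.** *Let $g$ be typical and $f$ near-optimal. Then each cluster can be given a vertex, its owner, so that the points not containing the owner of their cluster have mass $o(1)$.*

*Proof.* Take the codeword that equals $\mathrm{sign}(g)$ on $I$. It selects one label of each variable. Place centers at the $k$ unit vectors of the copies of these labels. They hit every clause except coin clauses of total mass at most $1/t$. Hence
$$\mathrm{OPT}\le(R-1)^{p/2}+o(1).$$

Now let $z$ be an optimal center for a cluster of $f$. We may take $z$ in the convex hull of the support, so $z\ge0$ and $\sum_uz_u=R$. Let the owner be a vertex maximizing $z_u$.

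Call $u$ *large* if $z_u\ge t^{-1/4}$. Each center has at most $Rt^{1/4}$ large vertices. By (3), the points containing two large vertices of their center have mass $O(t^{-1/2})$ in total.

For any other point $x$ of the cluster, let $u\in x$ maximize $z_u$. Then
$$\|x-z\|^2\ge R-2z_u+\|z\|^2-2Rt^{-1/4}.$$
Since $\|z\|^2\ge z_u^2$, this is at least $R-1-o(1)$. If $x$ does not contain the owner, then $\|z\|^2\ge2z_u^2$, and it is at least $R-\frac12-o(1)$.

So if $\beta$ is the mass in question, $\mathrm{cost}(f)\ge(R-1)^{p/2}+\Omega(\beta)-o(1)$. It follows that $\beta=o(1)$. ∎

### B.4 Decoding

Given a choice of owners, call a display point $x$ of block $T$ *$c$-correct* if the owner of its cluster is the copy of $(T,c|_T)$ in $x$. We say $f$ *displays* the codeword $c$ if, for some choice of owners, the display points that are not $c$-correct have mass at most $\tau$. This notion does not depend on $g$.

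**Lemma B.4.** *For large $t$, if $g$ is typical and $f$ is near-optimal, then $f$ displays a codeword $c$ with $\langle c|_I,g\rangle\ge m/2$.*

*Proof.* Let $\beta=o(1)$ be a positive upper bound on the mass in Lemma B.3, and put $\theta:=\beta^{1/(2R)}$. Let $\Lambda$ be the set of labels with more than $(1-\theta)t$ owners among their copies. Then $|\Lambda|\le K/(1-\theta)=K+o(\ell)$.

If a clause misses $\Lambda$, at least a $\theta^R$ fraction of its points contain no owner. So such clauses have total mass at most $\sqrt\beta$. In particular, only $o(\ell)$ non-coin clauses miss $\Lambda$.

Call a variable *proper* if its variable clause contains exactly one label of $\Lambda$. The $K$ variable clauses are disjoint, so counting gives three conclusions:

1. All but $o(\ell)$ variables are proper.
2. Only $o(\ell)$ labels of $\Lambda$ lie outside the variable clauses.
3. At most $k-(1-\theta)t|\Lambda|=o(k)$ owners are copies of labels outside $\Lambda$.

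*Finding the codeword.* Set $y_i:=e$ if $i$ is proper and $(i,e)\in\Lambda$. Set the other bits of $y$ arbitrarily.

Call a block *sound* if it and all its coordinates are proper, and each of its consistency clauses contains a non-dummy label of $\Lambda$. Each coordinate lies in $O(1)$ blocks, so all but $o(\ell)$ blocks are sound.

Let $T$ be sound and $i\in T$. The two consistency clauses of $(T,i)$ are disjoint, so $\Lambda$ contains a non-dummy label of both variables, say $(i,y_i)$ and $(T,v)$. The clause with $e=y_i$ forces $v_i=y_i$. Hence $y|_T=v\in\mathcal C|_T$. By Fact A.1, $y$ is within distance $o(\ell)$ of a codeword $c$.

*Display.* For all but $o(\ell)$ display blocks $T$, the only label of $\Lambda$ in the variable clause of $T$ is $(T,c|_T)$. A display point of such a block is $c$-correct unless it fails to contain its cluster's owner, or contains an owner whose label is outside $\Lambda$. By Lemma B.3, conclusion 3 and (3), these exceptions have mass $o(1)$. So $f$ displays $c$.

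*Coins.* By conclusions 1 and 2, and since $y$ is close to $c$, the coin clause of $(i,-c_i)$ misses $\Lambda$ for all but $o(\ell)$ indices $i\in I$. If $c_i\ne\mathrm{sign}(g_i)$, this clause has mass at least $\tau/(4m)$. Hence $c_i\ne\mathrm{sign}(g_i)$ for only $o(\ell)$ indices, and (2) applies. ∎

Define
$$D(f,f'):=\min_\pi P_g\{x\text{ is a display point and }f(x)\ne\pi(f'(x))\}.$$
This pseudometric does not depend on $g$, and it is at most $\mathrm{dis}_{P_g}$.

**Lemma B.5.** *For large $t$, if $f$ and $f'$ display distinct codewords $c$ and $c'$, then $D(f,f')\ge1-5\tau$.*

*Proof.* Fix $\pi$. Discard the display points that are not $c$-correct for $f$, those that are not $c'$-correct for $f'$, and those of blocks where $c$ and $c'$ agree. By Fact A.2, mass at least $1-4\tau$ remains.

A remaining point with $f(x)=\pi(f'(x))=j$ contains the owner of cluster $j$ of $f$ and the owner of cluster $\pi^{-1}(j)$ of $f'$. These two vertices are distinct. Summing (3) over $j$, such points have mass $O(1/t)\le\tau$. ∎

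### B.5 Putting it Together

*Proof of Theorem 4.1.* Fix a large $t$, put $\varepsilon:=1/t$, and let $\ell\to\infty$.

The common support of the $P_g$ has $O_t(k)$ points. By the Johnson–Lindenstrauss lemma, it embeds together with the origin in dimension $O_t(\log k)$ with distortion $1+1/t$. Kirszbraun's extension theorem, applied in both directions, shows that every partition cost changes by a factor $1+O(1/t)$. Scaling by $1/(4\sqrt R)$ places the image in $\mathcal B_d$. An accurate output on the image has cost $\mathrm{OPT}+O(1/t)$ for $P_g$, so it is near-optimal.

We turn a stable algorithm into one for the coins. Add to the seed a uniform $r\in(0,1/4)$. Given the clustering $f$, output $c|_I$ if $f$ is at $D$-distance less than $r$ from the set of clusterings that display $c$. Output $\bot$ if there is no such $c$. By Lemma B.5 this is well defined.

Suppose $D(f,f')<1/4$. By Lemma B.5, at most one codeword is displayed within distance $1/4$ of $f$ or $f'$. The outputs then differ only if $r$ lies in an interval of length at most $D(f,f')$. So in all cases they differ with probability at most $4D(f,f')$, which gives $\rho\le4\gamma$.

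With probability at least $0.975$, $g$ is typical and both executions are accurate. By Markov's inequality, $D(f,f')\ge0.995$ with probability at most $0.95/0.995<0.955$. By Lemmas B.4 and B.5, with probability at least $0.02$ both clusterings display the same codeword $c$, and $\langle c|_I,g\rangle\ge m/2$.

Lemma B.2 now gives
$$0.01\sqrt m\le3+8t\gamma\sqrt{n/m}.$$
Since $t$ is constant and $m=\Theta(k/t)$, we conclude that $n=\Omega(k^2/\gamma^2)$. ∎

## C The Stable Algorithm

We call Algorithm 1 with $Q=P$ the *ideal execution*. We show that it is accurate, and that an execution on a sample stays close to it.

### C.1 Stable Candidates

For a scale $s\in\mathcal S$, the gradient of the first term of (1) is
$$\Gamma_c(Q,w):=\mathbb E_{x\sim Q}\,\frac{\mathbf 1\{x\in B(c,s)\}}{\mu+w(B(x,s))}.$$
The next lemma is a regularized form of the optimality condition for mixture likelihoods (Lindsay, 1983).

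**Lemma C.1.** *For every $c\in V$, we have $\Gamma_c(Q,w_s)\le2$. In particular,*
$$Q(B(c,s))\le2\mu+2w_s(B(c,2s)).$$

*Proof.* The entropy term makes the maximizer unique and strictly positive. Hence $\Gamma_c-\ln w_s(c)/\ln N$ does not depend on $c$. Its average under $w_s$ is $\sum_cw_s(c)\Gamma_c+H(w_s)/\ln N\le2$. Since $\ln w_s(c)\le0$, the first claim follows. The second holds because $B(x,s)\subseteq B(c,2s)$ for $x\in B(c,s)$. ∎

From now on, $w_s$ refers to $P$. We write $\hat P$ for the empirical distribution, and use hats for objects computed from it.

**Lemma C.2.** *With $n=O\big(\mu^{-1}\eta^{-2}\ln^2N\,\ln(NJ/\delta)\big)$ samples, with probability at least $1-\delta$, for all $s\in\mathcal S$ and $c\in V$,*
$$\|\hat w_s-w_s\|_1\le\eta,\qquad|\hat P(B(c,s))-P(B(c,s))|\le\eta\max\{P(B(c,s)),\mu\}.\tag{4}$$

*Proof.* The second bound is Bernstein's inequality with a union bound. For the first, drop the subscript $s$. Pinsker's inequality, the two optimality conditions, and concavity give, in that order,
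$$\begin{aligned}
\frac{\|\hat w-w\|_1^2}{\ln N}&\le\frac{\langle\ln\hat w-\ln w,\ \hat w-w\rangle}{\ln N}\\
&=\langle\Gamma(\hat P,\hat w)-\Gamma(P,w),\ \hat w-w\rangle\\
&\le\langle\Gamma(\hat P,w)-\Gamma(P,w),\ \hat w-w\rangle.
\end{aligned}$$
So $\|\hat w-w\|_1\le\ln N\cdot\|\Gamma(\hat P,w)-\Gamma(P,w)\|_\infty$. Each $\Gamma_c(\hat P,w)$ is an average of independent variables in $[0,1/\mu]$. Their mean is at most $2$ by Lemma C.1, so their variance is at most $2/\mu$. Bernstein's inequality completes the proof. ∎

### C.2 Accuracy

At the top level, heavy balls have radius at least $1$, so $|M_U|\le1\le k'$. We will also use the following consequence of the definition of activity:
$$(z,s)\text{ is }\lambda\text{-active},\quad(c,s')\text{ is }\lambda\text{-heavy},\quad\kappa(c,z)\le256s\quad\Longrightarrow\quad s'\ge s/4.\tag{5}$$

**Lemma C.3.** *In any execution, each ball of $M_\lambda$ is $16$-close to at most one ball of $M_{\lambda/2}$. Hence Step 3 has enough eligible balls.*

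*Proof.* Let $(z,s)\in M_\lambda$ be $16$-close to $(z',s')\in M_{\lambda/2}$. If $s'<s$, then $(z',2s')$ is $\lambda$-heavy, and (5) gives $s\le8s'$. Thus $\kappa(z,z')\le128s'$ in every case. Two such balls of $M_{\lambda/2}$ would be $256$-close to each other. ∎

**Lemma C.4.** *With probability at least $0.999$, the ideal execution has the following property at every level $\lambda$. For each $\lambda$-heavy ball $(c,s)$ with $s\le2$, some $(z',s')\in M_\lambda$ has $s'\le16s$ and $\kappa(c,z')=O(s)$.*

*Proof.* If $s\in\mathcal S$ and $P(B(c,s))\ge4\mu$, Lemma C.1 gives $w_s(B(c,2s))\ge\mu$. Then $Z$ misses $B(c,2s)$ with probability at most $e^{-A\mu}$. By a union bound, with probability at least $0.999$ it meets all such balls, and in particular is nonempty. Every level is at least $4\mu$, so $Z$ then meets $B(c,2s)$ for every heavy ball $(c,s)$.

Start from the given ball. While some $\lambda$-heavy ball has at most half the current radius, and has its center within $1280$ current radii, move to it. We end at a ball $(c^*,s^*)$ with $s^*\le s$ and $\kappa(c,c^*)\le2560s$.

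Choose $z\in Z\cap B(c^*,2s^*)$. The ball $(z,4s^*)$ is $\lambda$-heavy, and it is $\lambda$-active because the descent has stopped. So it is $256$-close to some $(z',s')\in M_\lambda$, possibly itself. If $s'>4s^*$, then (5) gives $s'\le16s^*$. Both claims follow. ∎

**Proposition C.5.** *With probability at least $0.998$, the ideal execution has cost $O(\mathrm{OPT}+\varepsilon)$.*

*Proof.* If $h>0$, the number of arrivals in Step 4 is Poisson with mean $b/8$. It exceeds $b$ with probability at most $2^{-b}\le\eta$. Assume that it does not, and that the conclusion of Lemma C.4 holds.

The balls of $\mathcal F$ are $(\lambda/2)$-heavy, and no two are $16$-close. In particular they are disjoint, so $\lambda|\mathcal F|\le2\cdot8^p$. Either $|\mathcal F|\ge(1-2\varepsilon)k$ or $\lambda\le2\varepsilon/k$. In both cases,
$$\lambda(k-|\mathcal F|)=O(\varepsilon).\tag{6}$$

*Good centers near $F$.* Let $F^*$ be an optimal set of centers. For $(z,s)\in\mathcal F$, let $\tilde z$ be a point of $F^*\cap B(z,2s)$ if there is one, and let $\tilde z:=z$ otherwise. These points are distinct, and we call their set $\tilde F$.

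A ball of the second kind contributes at least $\lambda/2$ to $\mathrm{OPT}$. Therefore
$$|F^*\setminus\tilde F|\le k-|\mathcal F|+2\,\mathrm{OPT}/\lambda.\tag{7}$$

For $o\in F^*\setminus\tilde F$, let $s_o\le2$ be the least radius at which $(o,s_o)$ is $\lambda$-heavy. Lemma C.4 gives $\kappa(o,\tilde F)=O(s_o)$. Consider the points $x$ served by $o$.

- If $\kappa(x,o)>s_o/2$, then $\kappa(x,\tilde F)=O(\kappa(x,o))$.
- If $s_o=s_0$, the other points have $\kappa(x,\tilde F)=O(\varepsilon)$.
- If $s_o>s_0$, the other points have mass less than $\lambda/(s_o/2)^p$, so serving them by $\tilde F$ costs $O(\lambda)$.

With (6) and (7), this gives $\mathbb E\,\kappa(x,\tilde F)^p=O(\mathrm{OPT}+\varepsilon)$.

*The partition.* Serve the cluster of points assigned to $v$ by the point of $\tilde F$ nearest to $v$. Fix a point $x$ assigned to $v$, and let $\tilde y$ be the center serving it. Let $\tilde z$ be the point of $\tilde F$ nearest to $x$, let $(z,s)$ be its ball, and put $r:=\kappa(x,\tilde z)$.

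Step 5 gives $\kappa(x,v)\le\max\{s_0,2\kappa(x,F)\}\le2r+4s$. Hence
$$\kappa(\tilde z,\tilde y)\le2\kappa(v,\tilde z)\le6r+8s.$$
If $\tilde y\ne\tilde z$, separation gives $\kappa(\tilde z,\tilde y)>12s$, so $s<3r/2$. In either case $\kappa(x,\tilde y)\le19r$. The partition therefore costs at most $19^p\,\mathbb E\,\kappa(x,\tilde F)^p$. ∎

### C.3 Stability

**Proposition C.6.** *Fix a sample satisfying (4). With a common seed, the ideal output $f$ and the empirical output $\hat f$ satisfy*
$$\mathbb E\,\mathrm{dis}_P(f,\hat f)\le\eta\,\varepsilon^{-2}L^{O(1)},\qquad\text{where }L:=\ln\frac{Nk}{\varepsilon\eta}.$$

*Proof.* We follow the steps of the algorithm.

*Active balls.* We have $\mathbb E|Z|\le AJ$ and $\mathbb E|Z\triangle\hat Z|\le\eta AJ$. Apart from membership in $Z$, the activity of a ball at level $U2^{-j}$ is decided by comparing that level with two numbers. One is the ball's value, and the other is the largest value in a fixed family of balls.

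By (4), each such number $v$ satisfies $|v-\hat v|\le\eta\max(v,\mu)$. Since $\mu\le2^{-j}$, the level can separate $v$ from $\hat v$ only if $v\le4\cdot2^{-j}$. It then does so with probability at most $4\eta$. Thus, at each level, the two sets of active balls differ in $O(\eta AJ^2)$ elements in expectation.

*Centers.* The closeness graph does not depend on the data, and the random order is independent of the active sets. Let $\Delta:=\sum_\lambda|M_\lambda\triangle\hat M_\lambda|$. Applying Fact A.3 one ball at a time gives
$$\mathbb E\Delta\le\eta k\varepsilon^{-1}L^{O(1)}.\tag{8}$$

The budget $k'$ separates $|M_\lambda|$ from $|\hat M_\lambda|$ at some level with probability at most $\mathbb E\Delta/(b+1)\le\mathbb E\Delta/(\varepsilon k)$. Otherwise, both executions take the same branch and level in Step 3. By Lemma C.3, their eligible sets then differ in at most $\Delta$ balls. The lengths of the chosen prefixes also differ by at most $\Delta$. Hence $|F\triangle\hat F|\le4\Delta$.

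*Arrivals.* Let $e_s(x)$ be the earliest arrival of $G_s$ in $B:=B(x,s)$, or $\bot$ if there is none. Put
$$W:=\sum_{c\in B}\max(w_s(c),\hat w_s(c)),\qquad W':=\sum_{c\in B}|w_s(c)-\hat w_s(c)|.$$
At least one execution has an arrival in $B$ with probability at most $\min(1,hW)$. Given this, the first such arrival is unshared with probability $W'/W$. Since $h\mu\le1$,
$$\Pr[e_s(x)\ne\hat e_s(x)]\le W'\min(1/W,h)\le\frac{2W'}{\mu+w_s(B)}.$$
By Lemma C.1, the average of the right side over $x\sim P$ is at most $4\eta$. Summing over scales gives $4J\eta$.

*Assignments.* Suppose $e_s(x)=\hat e_s(x)$ for all $s$, but $x$ is assigned differently. Consider the first scale $s$ at which either scan stops. Then $e_s(x)=\bot$, and $B(x,s)$ contains a point of $F\triangle\hat F$.

For a fixed $z\in V$ and $h>0$, Lemma C.1 and $h\mu\le1$ give
$$\Pr[x\in B(z,s),\ e_s(x)=\bot]=\mathbb E_{x\sim P}\big[\mathbf 1\{x\in B(z,s)\}\,e^{-hw_s(B(x,s))}\big]\le\frac{\Gamma_z(P,w_s)}h\le\frac2h.$$
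This is $O(L/(\varepsilon k))$. The same bound holds trivially when $h=0$, because then $\varepsilon k=O(L)$.

Step 4 is independent of $F$ and $\hat F$. So these reassignments contribute expected mass $O\big(JL\,\mathbb E\Delta/(\varepsilon k)\big)$.

Finally, each execution aborts in Step 4 with probability at most $\eta$. Adding all contributions and using (8) proves the claim. ∎

### C.4 Putting it Together

**Theorem C.7.** *On every $N$-point metric space of diameter at most $1$, there is a $\gamma$-stable algorithm whose output has cost $O(\mathrm{OPT}+\varepsilon)$ with probability at least $0.995$. It uses*
$$n=\frac{k}{\varepsilon^7\gamma^2}\,\mathrm{polylog}\frac{Nk}{\varepsilon\gamma}$$
*samples and expected time $\mathrm{poly}(N,n)$.*

*Proof.* Let $\gamma':=\min(\gamma,\varepsilon/1000)$. Choose $\eta$ so that the bound of Proposition C.6 is at most $\gamma'/4$, and apply Lemma C.2 with $\delta=\gamma'/4$. This gives the stated $n$, and $\mathbb E\,\mathrm{dis}_P(f,\hat f)\le\gamma'/2$.

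The ideal output $f$ depends only on $P$ and the seed, so stability follows from the triangle inequality. For accuracy, $\mathrm{cost}(\hat f)\le\mathrm{cost}(f)+\mathrm{dis}_P(f,\hat f)$. The last term exceeds $\varepsilon$ with probability at most $0.001$, and Proposition C.5 bounds the first.

The analysis uses $\hat w_s$ only through (4). So it suffices to solve the strongly concave program (1) to $\ell_1$-error $\eta/2$, after increasing $n$ by a constant factor. This takes polynomial time, as do the other steps in expectation. ∎

## D The Euclidean Metric and Dimensionality Reduction

**Lemma D.1.** *There is a random, data-oblivious map $\Phi$ from $\mathcal B_d$ to a finite Euclidean set $V$ of diameter at most $4$, with $\ln|V|\le\mathrm{poly}(1/\varepsilon)\ln(2k)$, that has the following property. For each $P$, with probability at least $0.995$,*
$$\mathrm{OPT}_V\le\mathrm{OPT}+\varepsilon\qquad\text{and}\qquad\mathrm{cost}(f\circ\Phi)\le\mathrm{cost}_V(f)+\varepsilon\ \text{ for all }f:V\to[k].$$
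*Here the subscript $V$ refers to the image of $P$ under $\Phi$.*

*Proof.* Let $\zeta$ be a small constant times $\varepsilon$. The map $\Phi$ has four stages:

1. Round $x$ to a grid point $\tilde x$ within distance $\zeta$.
2. Apply the matrix $\Pi$ of Fact A.4.
3. Project onto the unit ball of $\mathbb R^m$.
4. Round to $V$, the grid of side $\zeta/\sqrt m$ in the ball of radius $2$.

A volume bound gives $|V|\le O(1/\zeta)^m$.

Since $\|\tilde x\|\le3/4$, Gaussian concentration gives $\mathbb E_\Pi(\|\Pi\tilde x\|-1)_+^p\le\zeta^p/1000$. By Markov's inequality, with probability at least $0.999$ the third stage moves points by at most $\zeta$ in $L_p(P)$. The first and fourth stages move every point by at most $\zeta$.

By Minkowski's inequality, each of these three stages changes $\mathrm{OPT}^{1/p}$, and the $p$-th root of the cost of any partition, by at most $\zeta$. Rounding optimal centers to $V$ adds at most $\zeta$ more. Fact A.4 handles the second stage. All costs are $O(1)$, so the total additive error is $O(\zeta)$. ∎

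*Proof of Theorem 5.1.* Draw $\Phi$ from the seed, rescale $V$, and apply Theorem C.7 with a constant fraction of $\varepsilon$. Composition with $\Phi$ preserves disagreement, and Lemma D.1 transfers the cost bound. For fixed $\varepsilon$ we have $|V|=\mathrm{poly}(k)$, which gives the running time. ∎

Minimizing the empirical cost over $V^k$ gives the $\tilde O(k)$ bound without agreement quoted in Section 3, by Hoeffding's inequality and a union bound. It remains to show that the quadratic lower bounds are tight. For this we combine Lemma D.1 with a standard argument for replicable selection from a finite class (cf. Bun et al., 2023).

**Proposition D.2.** *There is a $\rho$-replicable, $(1,\varepsilon)$-accurate algorithm on $\mathcal B_d$, not necessarily efficient, that uses $k^2\rho^{-2}\ln^2(2k)\,\mathrm{poly}(1/\varepsilon)$ samples.*

*Proof.* By Lemma D.1, we may work on $V$, rescaled to diameter at most $1$. For $F\in V^k$, let $c(F)$ and $\hat c(F)$ be its true and empirical costs. Put $\beta:=(k\ln|V|+\ln1000)/\varepsilon$, and define distributions $\nu\propto e^{-\beta c}$ and $\hat\nu\propto e^{-\beta\hat c}$ on $V^k$.

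A draw from $\nu$ costs more than $\mathrm{OPT}_V+\varepsilon$ with probability at most $0.001$. By Jensen's inequality and Hoeffding's lemma,
$$\mathbb E\,\mathrm{KL}(\nu\|\hat\nu)=\mathbb E\ln\mathbb E_{F\sim\nu}\,e^{-\beta(\hat c(F)-c(F))}\le\frac{\beta^2}{8n}.$$

Output the Voronoi partition of a correlated draw from $\hat\nu$. By Pinsker's inequality and Fact A.5, this draw differs from the draw from $\nu$ with probability at most $\beta/(2\sqrt n)$. Taking $n\ge\beta^2/\min(\rho,0.001)^2$ and rescaling $\varepsilon$ gives both replicability and accuracy. ∎
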